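# Perfect rebalancing: the harmonic-mean law of under/oversampling for Gaussian and categorical data

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling is meant to make an imbalanced training set behave like a balanced one. High-dimensional theory describes how particular classifiers respond to deleting and duplicating examples, but not what resampling can achieve in principle. We call a resampler *perfect* if its output, together with any fixed number of test points, is asymptotically indistinguishable from real data in total variation. We find the threshold for perfect resampling when sample sizes are proportional to the dimension, in two models. The first has Gaussian classes with a common, possibly unknown, covariance. The second has categorical sequences from a Bayesian network with a known graph of bounded in-degree, bounded parameters, and nearly equal local statistics across classes. In both, the centre shared by the classes carries a vanishingly small random perturbation.

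From $P$ and $N$ examples, one can produce $m$ examples per class if $m$ is below the harmonic mean $2PN/(P+N)$ by a fixed fraction. No procedure can do so if $m$ is above it by a fixed fraction. Below the threshold, every learner performs on the output as it would on real balanced data. For categorical data, and for Gaussian data with known covariance, the conversion can be reversed at an arbitrarily small cost in sample size. We also give the threshold for any fixed number of classes and any target composition.

## 1 Introduction

When one class is rare, it is common practice to restore balance before training. Majority examples are discarded, minority examples are duplicated, or new ones are synthesized, for instance with SMOTE (Chawla et al., 2002). The appeal of this approach is that it acts on the data alone, so any learner can be used afterwards.

Loffredo, Pastore, Cocco and Monasson (2024) used the replica method to study it for a linear classifier in high dimension. They found that a mix of undersampling and oversampling can beat both pure strategies, and they observed further gains with a generative model. Their best mix depends on the data, on the margin and on the metric. This leaves open whether there is a right way to restore balance that is independent of the learner, and how many examples per class it should deliver.

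In this work we answer both questions in two models of data. Random undersampling already produces a true balanced sample, but only of the size $P$ of the minority class. We show that the largest attainable size is the harmonic mean of the class sizes, which approaches $2P$ under severe imbalance. The optimal resampler is thus a mixed strategy, and its mixing ratio depends on the class sizes alone.

**Summary of the main results.** All results concern the proportional regime and the two models of Sec. 2.1, including the small random perturbation of the centre.

In Sec. 2.2, we determine which vectors of class sizes can be converted into which others, up to boundary cases (Theorem 2.1). Inside the attainable region, an explicit resampler has total variation error $O(L^{-1/4})$ in dimension $L$. Outside it, the error of every resampler tends to one.

In Sec. 3.1, we deduce the harmonic-mean law and its multiclass version.

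In Sec. 3.2, we show that the guarantee holds for all learners at once, deep networks included. For two classes of categorical data, or of Gaussian data with known covariance, an imbalanced dataset is worth asymptotically the same as a balanced one of harmonic-mean size.

In Secs. 3.3 and 3.4, we describe the resamplers and compare them with duplication and deletion for the nearest-centroid rule.

**Related works.** Exact asymptotics under imbalance are available for specific linear learners and specific corrections (Mignacco et al., 2020; Kini et al., 2021; Loffredo et al., 2024; Lyu, Zhou and Zhong, 2025). For general synthetic oversampling there are upper bounds on the excess risk (Ahmad et al., 2025; Xia and Klusowski, 2026). These contain a distance between the generator and the minority law, which need not be small when $P$ is comparable to $L$. Chatterji et al. (2022) show that undersampling has the minimax rate in nonparametric models. Our question concerns the constant factor, which changes the limiting accuracy in the proportional regime.

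The closest notion to ours is *sample amplification* (Axelrod et al., 2020, 2022), itself an instance of Le Cam's (1964) comparison of experiments. For a single Gaussian class with known covariance, only $\Theta(n/\sqrt L)$ examples can be added to $n$ real ones. We show that a second class raises the gain to a constant factor, and we find that factor. Our converse follows their strategy of comparing Bayes risks.

The harmonic mean is the classical effective sample size for a difference of two means (Cohen, 1988). What is new here is that it is the threshold for simulating the entire dataset. Rotating Gaussian residuals is also classical (Langsrud, 2005). Borrowing from the majority class has been proposed by Yin et al. (2019) and by Lyu, Ma, Zhang and Zhang (2025).

For categorical data, known Gaussian approximations of counts have squared Hellinger error of order $1/n$ per cell (Brown et al., 2004; see also Carter, 2002). This does not vanish when summed over $L\asymp n$ cells. We obtain a smaller error by giving up a small fraction of the sample. The construction uses the stack representation of Billingsley (1961), a Poisson embedding as in Athreya and Karlin (1968), and truncated signed kernels in the spirit of Lou et al. (2024).

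**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $L,\ Q,\ K$ | dimension, alphabet size, number of classes |
| $n_k,\ m_k$ | class sizes before and after resampling ($P\le N$ before, when $K=2$) |
| $\alpha_k,\ \beta_k$ | limits of $n_k/L$ and $m_k/L$ |
| $D_n,\ D_m$ | $\mathrm{diag}(1/n_k)$ and $\mathrm{diag}(1/m_k)$ |
| $h,\ \theta_k$ | common centre, offset of class $k$ |
| $\tau=L^{-1/8}$ | size of the perturbation of the centre |
| $v$ | variance of the displacement of the centre caused by resampling |

## 2 Theoretical setting

We fix $K\ge2$ and let $L\to\infty$, with $n_k/L\to\alpha_k$ and $m_k/L\to\beta_k$. All these limits are positive and finite. We write $|n|=\sum_k n_k$ and $|m|=\sum_k m_k$.

### 2.1 Data models

In both models, class $k$ has parameter $h+\theta_k$. The offsets $\theta_k$ contain everything that distinguishes the classes. The centre $h$ is a small Gaussian perturbation of an arbitrary base point $h_0$. It is drawn once and shared by all training and test examples, which are independent given $h$.

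**Gaussian model.** A *task* consists of vectors $h_0,\theta_1,\dots,\theta_K\in\mathbb R^L$ and a positive definite matrix $C$, with no further restriction. The centre is $h\sim\mathcal N(h_0,\tau^2C)$, and class $k$ has law $\mathcal N(h+\theta_k,C)$. The matrix $C$ may be known or unknown to the resampler.

**Categorical model.** An example is a sequence $s\in\{1,\dots,Q\}^L$, with $Q\ge2$ fixed. Each site $i$ has a known set of parents $\mathrm{pa}(i)\subset\{1,\dots,i-1\}$, of size at most a constant $r$.

A *row* $a=(i,u)$ is a site together with a configuration $u$ of its parents. A *cell* $(a,t)$ is a row together with a symbol $t$. There are $O(L)$ cells. A vector $\phi$ indexed by the cells defines
$$
p_\phi(t\mid a)=\frac{e^{\phi_{a,t}}}{\sum_{t'}e^{\phi_{a,t'}}},\qquad p_\phi(s)=\prod_{i=1}^L p_\phi\big(s_i\mid (i,s_{\mathrm{pa}(i)})\big).
$$
A sequence *visits* the cell $((i,u),t)$ if $s_{\mathrm{pa}(i)}=u$ and $s_i=t$. We write $\omega_{a,t}(\phi)$ for the probability of this event under $p_\phi$.

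A task consists of vectors $h_0,\theta_1,\dots,\theta_K$ with entries bounded by a fixed constant $H>0$. The centre is $h\sim\mathcal N(h_0,\tau^2I)$, and class $k$ has law $p_{h+\theta_k}$. We require the local statistics $\omega^k_{a,t}=\mathbb E_h\,\omega_{a,t}(h+\theta_k)$ of the classes to be close:
$$
\max_{k,l,a,t}\ |\omega^k_{a,t}-\omega^l_{a,t}|\le\delta_L .\tag{1}
$$
Here $\delta_L$ is any fixed sequence with $L^{-1/3}\le\delta_L\to0$.

Condition (1) is the counterpart of the $O(L^{-1/2})$ shift between class statistics assumed by Loffredo et al. (2024). The model covers independent sites, Markov chains of fixed order, trees, and pixel models with causal neighbourhoods. No weak-coupling assumption is made, and the offsets may act on the couplings as well as on the fields.

### 2.2 Perfect resamplers

A *resampler* $R$ is a randomized map from training sets with class sizes $n$ to training sets with class sizes $m$. It sees neither the task (except $C$, when known) nor the test data.

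Fix a list $y=(y_1,\dots,y_J)$ of labels. Let $\mathbb P_m$ be the joint law of a real training set of sizes $m$ and of $J$ test points with these labels. Let $R\,\mathbb P_n$ be the law obtained from $\mathbb P_n$ by resampling the training set. Define
$$
\mathrm{err}_y(R)=\sup_{\text{tasks}}\ \|R\,\mathbb P_n-\mathbb P_m\|_{\mathrm{TV}} .
$$
We call $R$ *perfect* if $\mathrm{err}_y(R)\to0$ for every fixed $y$. The output must therefore fool an observer who knows the task and holds fresh test points.

Two conditions govern the problem:
$$
\sum_k\frac{c_k^2}{\beta_k}>\sum_k\frac{c_k^2}{\alpha_k}\quad\text{for every }c\ne0\text{ with }\sum_kc_k=0,\tag{H}
$$
$$
\sum_k\beta_k<\sum_k\alpha_k.\tag{A}
$$

**Theorem 2.1.** *Consider either model of Sec. 2.1.*

*(i) Assume (H). In the Gaussian model with unknown $C$, assume also (A). Then there is a resampler with $\mathrm{err}_y(R)=O(L^{-1/4})$ for every fixed $y$.*

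*(ii) Suppose that some zero-sum $c$ satisfies the reverse strict inequality in (H). Then $\mathrm{err}_y(R)\to1$ for every sequence of resamplers, even without test points. In the Gaussian model with unknown $C$, the same holds if $\sum_k\beta_k>\sum_k\alpha_k$.*

Constants may depend on $J,K,\alpha,\beta,Q,r$ and $H$. Part (i) is proved in Appendices A and B, and part (ii) in Appendix C. Only the cases of equality are left undecided.

Condition (H) says that resampling cannot sharpen any contrast between classes. Condition (A) says that it cannot create information on the covariance. The theorem states that there is no other obstruction. For two classes, (H) reads
$$
\frac1{\beta_+}+\frac1{\beta_-}>\frac1{\alpha_+}+\frac1{\alpha_-}.
$$

## 3 Theoretical results on imbalanced learning

### 3.1 The largest balanced dataset

**Corollary 3.1.** *In either model, let the target be balanced, $\beta_k=\beta$, and set*
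$$
\frac1{\beta^\star}=\max\Big\{\sum_k\frac{c_k^2}{\alpha_k}\ :\ \sum_kc_k=0,\ \sum_kc_k^2=1\Big\}.
$$
*A perfect resampler exists if $\beta<\beta^\star$, and none exists if $\beta>\beta^\star$. For two classes,*
$$
\beta^\star=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-}.
$$

*Proof.* Condition (H) is equivalent to $\beta<\beta^\star$, and it fails strictly if $\beta>\beta^\star$. It remains to check that (A) follows from (H). The maximum defining $1/\beta^\star$ is at least the mean eigenvalue of the quadratic form on zero-sum vectors. This mean is $K^{-1}\sum_k1/\alpha_k\ge K/\sum_k\alpha_k$. Hence $K\beta^\star\le\sum_k\alpha_k$. ∎

At an imbalance of 1:9, the threshold is $1.8$ times the minority size. With one rare class of size $\alpha_1$ and $K-1$ classes of size $\alpha'>\alpha_1$, it is
$$
\beta^\star=\frac{K}{(K-1)/\alpha_1+1/\alpha'}.
$$
In general $\beta^\star\ge\min_k\alpha_k$, with equality exactly when the two rarest classes have the same size. Only in that case does random undersampling reach the threshold.

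### 3.2 Performance of arbitrary learners

A *learner* is any randomized map from training sets to score functions $f$. By its *performance* we mean $\mathbb E\,g(f(x_1),\dots,f(x_J))$, where $g$ is a fixed bounded function and the $x_j$ are test points with fixed labels. This covers the expected confusion matrix, the balanced accuracy (BA) and the area under the ROC curve. By taking more test points, it also covers all their moments.

**Corollary 3.2.** *The following hold up to $O(L^{-1/4})$, uniformly over tasks and learners.*

*(a) In either model, let $\beta<\beta^\star$. Every learner has the same performance on the output of the resampler as on real balanced data with $\beta_k=\beta$.*

*(b) Let $K=2$ and $\beta>\beta^\star$, in the categorical model or in the Gaussian model with known $C$. Every algorithm that uses the imbalanced data is matched by a learner that uses real balanced data with $\beta_k=\beta$.*

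*Proof.* Total variation does not increase under randomized maps, which gives (a). For (b), we have $1/\alpha_++1/\alpha_->2/\beta$. So Theorem 2.1 provides a perfect resampler from the balanced sizes to the imbalanced ones. Run the algorithm on its output. ∎

Under the assumptions of (b), imbalance thus affects the best attainable performance only through the harmonic mean. In particular, take any pipeline that uses $(1-\varepsilon)P$ and $(1-\varepsilon)N$ examples, whether it relies on reweighting, SMOTE, a generative model or threshold tuning. It is matched by some learner run after our resampler on $P$ and $N$ examples.

The perturbation of the centre is immaterial for Gaussian data and learners that commute with translations. Examples are a linear classifier with a free bias and a network trained on centred inputs. The Gaussian resampler also commutes with translations, so the performance does not depend on $h$, and (a) holds at every fixed centre.

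For the theorem itself, some uncertainty on the centre is necessary. With $\tau=0$, the Gaussian argument of Appendix C applies with $c$ equal to any basis vector. It forces $\beta_k\le\alpha_k$, in agreement with the known limits on sample amplification.

### 3.3 How the resamplers work

Consider two Gaussian classes and $P<m<2PN/(P+N)$. Call *contrast* a combination of the examples whose coefficient vector has unit norm and sums to zero within each class. Orthogonal contrasts are independent $\mathcal N(0,C)$ vectors, and they are independent of the class means $\bar x_\pm$.

Take one contrast $\zeta$, set $\gamma^2=2/m-1/P-1/N$, and define new class means
$$
\bar x_+'=\bar x_++\frac{1/P-1/m}{\gamma}\,\zeta,\qquad \bar x_-'=\bar x_-+\frac{1/m-1/N}{\gamma}\,\zeta .
$$
Their joint covariance is $(I/m+v\mathbf 1\mathbf 1^\top)\otimes C$, with $v=(1/P-1/m)(1/m-1/N)/\gamma^2$. These are exactly the means of $m$ real examples per class, after a common random displacement of variance $vC$. We then surround each new mean by $m$ further contrasts, centred to have mean zero.

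The excess noise of the minority mean has been moved into a displacement of the centre. This displacement is independent of the new sampling noise, and in high dimension a few test points cannot reveal it.

For categorical data the output must consist of valid sequences, so linear mixing is not available. We instead convert each class into noisy Gaussian observations of its parameters. We mix these as above and convert them back into sequences. Each conversion loses an arbitrarily small fraction of the sample.

### 3.4 Comparison with duplication and deletion

Take two Gaussian classes with $C=I$, means at distance $\Delta>0$, and $\alpha_+<\alpha_-$. Consider the nearest-centroid rule, with score $\langle\bar x_+-\bar x_-,\ x-(\bar x_++\bar x_-)/2\rangle$.

The mixed strategies of Loffredo et al. (2024) give each minority example a multiplicity $d\in[1,\alpha_-/\alpha_+]$ and keep $dP$ majority examples. The squared errors of the two centroids then tend to $1/\alpha_+$ and $1/(d\alpha_+)$, and the cross terms vanish. The test scores are therefore normal, with limiting means $(\pm\Delta^2-b)/2$ and variance $\sigma^2$, where
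$$
b=\frac{1-1/d}{\alpha_+},\qquad \sigma^2=\Delta^2+\frac{1+1/d}{\alpha_+}.
$$
With $\Phi$ the normal distribution function, this gives
$$
\mathrm{BA}_d=\tfrac12\Phi\Big(\frac{\Delta^2-b}{2\sigma}\Big)+\tfrac12\Phi\Big(\frac{\Delta^2+b}{2\sigma}\Big).
$$
Increasing $d$ lowers the variance but biases the threshold, so the best $d$ can be an intermediate one.

Perfect resampling removes this trade-off. By Corollary 3.2, its balanced accuracy tends, as $\beta\uparrow\beta^\star$, to
$$
\mathrm{BA}^\star=\Phi\Big(\frac{\Delta^2}{2\sqrt{\Delta^2+1/\alpha_++1/\alpha_-}}\Big).
$$
This exceeds $\mathrm{BA}_d$ for every $d$. Indeed $\sigma^2\ge\Delta^2+1/\alpha_++1/\alpha_-$, and $\Phi(x-z)+\Phi(x+z)<2\Phi(x)$ for $x,z>0$.

For $\Delta^2=4$, $\alpha_+=1/4$ and $\alpha_-=5$, the formulas give:

| Undersampling | Oversampling | Best mix | Perfect resampling |
|---|---|---|---|
| 0.718 | 0.714 | 0.726 | 0.758 |

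For this particular rule, a tailored correction of the threshold achieves the same gain (Chan and Hall, 2009). The resampler achieves it without knowing which learner will follow.

## 4 Discussion and perspectives

In the two models studied here, restoring balance has an exact solution that does not depend on the learner or on the metric. It oversamples the minority and undersamples the majority until both reach the harmonic mean.

The result has limits. We do not claim that a given, possibly mistuned, learner does best on real-looking data. With unknown covariance, the resampler leaves unused some majority examples that carry information on $C$, and Corollary 3.2(b) is not asserted. The output is entirely synthetic and does not contain the original examples.

The main open case is that of undirected Potts models on general graphs, and of latent-variable models such as restricted Boltzmann machines. It would be enough to control their local statistics and to extend Proposition B.2, but our proof of that proposition relies on generating the sites in a known order. It would also be useful to know the threshold for resamplers that must keep all real minority examples.

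## A Details on the Gaussian resampler

In all appendices $L$ is large, and "within $\epsilon$" refers to total variation.

### A.1 The mixing noise

**Lemma A.1.** *Assume (H) and fix $w_0\in(0,1]$. There are $\varepsilon\in(0,1/2)$ and $\lambda>0$ such that, with $v=\lambda/L$,*
$$
\Gamma(w):=\frac1w\Big(\frac{D_m}{1+\varepsilon}-\frac{D_n}{1-\varepsilon}\Big)+v\,\mathbf 1\mathbf 1^\top\succeq0\qquad\text{for all }w\in[w_0,1].
$$

*Proof.* Let $S$ be the limit of $L$ times the bracket. For small $\varepsilon$, (H) makes $S$ positive definite on $\mathbf 1^\perp$. In a basis adapted to $\mathbf 1^\perp\oplus\mathbb R\mathbf 1$, adding $\lambda_0\mathbf 1\mathbf 1^\top$ changes only the last diagonal entry. By the Schur complement criterion, $S+\lambda_0\mathbf 1\mathbf 1^\top$ is positive definite for large $\lambda_0$. Take $\lambda=\lambda_0/w_0$. ∎

In particular, $D_m-D_n+v\mathbf 1\mathbf 1^\top\succeq\Gamma(1)\succeq0$.

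### A.2 Construction

Let $X$ be the $|n|\times L$ data matrix. Let $E_n$ and $E_m$ be the class indicator matrices, of sizes $|n|\times K$ and $|m|\times K$. Then $E_n^\top E_n=D_n^{-1}$, and $E_mD_mE_m^\top$ is an orthogonal projector. Hence
$$
\Sigma:=I+v\mathbf 1\mathbf 1^\top-E_mD_nE_m^\top=(I-E_mD_mE_m^\top)+E_m(D_m-D_n+v\mathbf 1\mathbf 1^\top)E_m^\top\succeq0 .
$$
By (A), $|m|\le|n|-K$. So there is an $|n|\times|m|$ matrix $O$ with orthonormal columns, all orthogonal to the columns of $E_n$. The resampler outputs $X'=BX$, where
$$
B=E_mD_nE_n^\top+\Sigma^{1/2}O^\top .
$$
Direct multiplication gives
$$
BE_n=E_m,\qquad BB^\top=I+v\mathbf 1\mathbf 1^\top .
$$

Given $h$, the matrix $X'$ is therefore Gaussian, with the correct class means and covariance $(I+v\mathbf 1\mathbf 1^\top)\otimes C$. This is exactly the law of a real training set with centre $h'=h+\eta$, where $\eta\sim\mathcal N(0,vC)$ is independent of $h$.

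If $C$ is known, we replace $O^\top X$ by $|m|$ fresh $\mathcal N(0,C)$ vectors, and (A) is not needed.

### A.3 The displacement is invisible

The output is a real sample with centre $h'$, while the test points $x_j$ have centre $h$. It suffices to show that $(h',x_1,\dots,x_J)$ is within $O(L^{-1/4})$ of $(h,x_1,\dots,x_J)$. Indeed, in both cases the training set is then drawn from the first component by the same rule.

After whitening by $C^{-1/2}$, the $L$ coordinates are independent. In each coordinate, consider the centred Gaussian vector
$$
\big((h'-h_0)/\tau,\ \ x_1-h'-\theta_{y_1},\ \dots,\ x_J-h'-\theta_{y_J}\big).
$$
Its covariance differs from the identity by entries equal to $v/\tau^2$, $-v/\tau$ or $v$. With $h$ in place of $h'$, the covariance is exactly the identity.

The total Kullback–Leibler divergence is thus $O(Lv^2/\tau^4)=O(L^{-1/2})$. Pinsker's inequality completes the proof of Theorem 2.1(i) in the Gaussian model. ∎

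## B Details on the categorical resampler

### B.1 Exchanging Gamma noise and Gaussian noise

Let $G_\kappa$ have the Gamma law with shape $\kappa$ and unit scale. Set $\Lambda_\kappa=-\log(G_\kappa/\kappa)$.

**Lemma B.1.** *Fix $\rho\in(0,1)$ and let $\kappa\to\infty$. In each case below there is an independent noise $\zeta$, whose law depends only on $\kappa,\sigma,\rho$, with the stated property.*

*(a) If $\kappa\sigma^2\ge1+\rho$, then $\Lambda_\kappa+\zeta$ is within $O(\kappa^{-3/2})$ of $\mathcal N(0,\sigma^2)$.*

*(b) If $\kappa\sigma^2\le1-\rho$, then $\mathcal N(0,\sigma^2)+\zeta$ is within $O(\kappa^{-3/2})$ of $\Lambda_\kappa$.*

*Proof.* By adding Gaussian noise, we may assume $\kappa\sigma^2=1\pm\rho$. Let $\varphi_s$ be the density of $\mathcal N(0,s)$. The density of $\sqrt\kappa\,\Lambda_\kappa$ is
$$
f(x)=\frac{\kappa^{\kappa-1/2}e^{-\kappa}}{\Gamma(\kappa)}\exp\Big\{-\kappa\Big(e^{-x/\sqrt\kappa}-1+\frac{x}{\sqrt\kappa}\Big)\Big\},
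$$
where $\Gamma(\kappa)$ is Euler's function. For $|x|\le\log\kappa$, the formulas of Taylor and Stirling give
$$
f(x)=\varphi_1(x)\Big[1+\frac{x^3}{6\sqrt\kappa}+\frac1\kappa\Big(\frac{x^6}{72}-\frac{x^4}{24}-\frac1{12}\Big)+O\Big(\frac{1+|x|^9}{\kappa^{3/2}}\Big)\Big].
$$
Since $f$ is log-concave, its mass outside this interval is smaller than any power of $1/\kappa$.

Both correction polynomials have mean zero under $\varphi_1$. Expanding them in Hermite polynomials, we obtain
$$
\|f-\mathcal A\varphi_1\|_1=O(\kappa^{-3/2}),\qquad \mathcal A=1+\kappa^{-1/2}A_1+\kappa^{-1}A_2 ,
$$
where $A_1$ and $A_2$ are fixed polynomials in $d/dx$ without constant term.

Set $\mathcal A'=1-\kappa^{-1/2}A_1+\kappa^{-1}(A_1^2-A_2)$. The coefficients of $\mathcal A\mathcal A'-1$ are $O(\kappa^{-3/2})$. Derivatives commute with convolution, so
$$
\|f*\mathcal A'\varphi_\rho-\varphi_{1+\rho}\|_1=O(\kappa^{-3/2}),\qquad \|\varphi_{1-\rho}*\mathcal A\varphi_\rho-f\|_1=O(\kappa^{-3/2}).
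$$

The functions $\mathcal A'\varphi_\rho$ and $\mathcal A\varphi_\rho$ integrate to one. Each has the form $\varphi_\rho\,(1+\kappa^{-1/2}q)$, where $q$ is a polynomial with bounded degree and bounded coefficients. They are therefore positive on $|x|\le\log\kappa$, and their negative parts have mass $O(\kappa^{-3/2})$. Take their normalized positive parts as the densities of $\sqrt\kappa\,\zeta$. ∎

### B.2 From sequences to Gaussians and back

Fix $w_0>0$ and $\varepsilon\in(0,1/2)$. Given weights $w_{a,t}\in[w_0,1]$, we call $\phi$ *compatible* with $w$ if
$$
|\omega_{a,t}(\phi)/w_{a,t}-1|\le\varepsilon/4\quad\text{for every cell}.
$$

**Proposition B.2.** *Let $\ell\asymp L$ be a sample size. There are two randomized maps, not depending on $\phi$, that perform the following conversions within $O(L^{-1/2})$, uniformly over $w$ and compatible $\phi$.*

*(a) From $\ell$ independent sequences with law $p_\phi$ to independent variables*
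$$
Y_{a,t}\sim\mathcal N\Big(\log p_\phi(t\mid a),\ \frac1{(1-\varepsilon)\,\ell\,w_{a,t}}\Big).
$$

*(b) From independent variables*
$$
Y_{a,t}\sim\mathcal N\Big(\phi_{a,t},\ \frac1{(1+\varepsilon)\,\ell\,w_{a,t}}\Big)
$$
*to $\ell$ independent sequences with law $p_\phi$.*

*Proof.* Attach to each cell an independent Poisson process on $(0,\infty)$. Within each row $a$, let the rates be proportional to $p_\phi(t\mid a)$. Merge the $Q$ processes of the row, labelling each arrival by its symbol. The labels are i.i.d. with law $p_\phi(\cdot\mid a)$, and they are independent of the merged arrival times.

Now build $\ell$ sequences one after another, site by site. At each site, read the next unread label in the row selected by the parents. The resulting sequences are independent with law $p_\phi$. The number of visits to a cell is therefore binomial with parameters $\ell$ and $\omega_{a,t}(\phi)$.

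*(a)* Take the rates equal to $p_\phi(t\mid a)$, so that each merged process has rate one. The data reveal the labels read in each row, in order. We simulate their arrival times with independent standard exponential gaps.

Let $\kappa=\lfloor(1-\varepsilon/2)\ell w_{a,t}\rfloor$, and let $T_{a,t}$ be the time of the $\kappa$-th arrival of the cell $(a,t)$. By compatibility and Hoeffding's inequality, every cell is visited at least $\kappa$ times, except with probability $e^{-\Omega(L)}$. Outside this event, we can compute all the $T_{a,t}$.

In the full Poisson construction, the $T_{a,t}$ are independent, with laws $G_\kappa/p_\phi(t\mid a)$. Hence
$$
-\log(T_{a,t}/\kappa)\overset{d}{=}\log p_\phi(t\mid a)+\Lambda_\kappa .
$$
Apply Lemma B.1(a) in each cell, with $\rho=\varepsilon/4$. There are $O(L)$ cells, and each contributes an error $O(L^{-3/2})$.

*(b)* Let $\kappa=\lceil(1+\varepsilon/2)\ell w_{a,t}\rceil$. Lemma B.1(b), with $\rho=\varepsilon/4$, converts the $Y_{a,t}$ into independent variables $\phi_{a,t}+\Lambda_\kappa$. The total error is $O(L^{-1/2})$. Exponentiating, we obtain
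$$
T_{a,t}=\kappa\,e^{-(\phi_{a,t}+\Lambda_\kappa)}=G_\kappa\,e^{-\phi_{a,t}} .
$$

This is the $\kappa$-th arrival time of a Poisson process of rate $e^{\phi_{a,t}}$. Given $T_{a,t}$, the earlier arrivals are $\kappa-1$ independent uniform points of $(0,T_{a,t})$, which we can simulate. We thus know the labels of row $a$ up to time $\min_tT_{a,t}$.

Build the $\ell$ sequences as above. An unknown label is needed only if some cell is visited at least $\kappa$ times. By compatibility, this has probability $e^{-\Omega(L)}$. ∎

### B.3 Proof of Theorem 2.1(i)

**Step 1: typical centres.** We first show that $\phi\mapsto\omega_{a,t}(\phi)$ is 1-Lipschitz in the Euclidean norm. Let $z$ be a unit vector, and let $a_i$ be the row used at site $i$. Then
$$
z\cdot\nabla\log p_\phi(s)=\sum_i\Big(z_{a_i,s_i}-\sum_tp_\phi(t\mid a_i)\,z_{a_i,t}\Big).
$$
This is a sum of martingale differences, with total variance at most $\sum_{a,t}z_{a,t}^2=1$. By the Cauchy–Schwarz inequality, the probability of any event has directional derivative at most one.

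Let $\mathcal G$ be the set of centres $h$ such that
$$
\|h-h_0\|_\infty\le1,\qquad |\omega_{a,t}(h+\theta_k)-\omega^k_{a,t}|\le L^{-1/16}\quad\text{for all }k,a,t .
$$
Gaussian concentration and a union bound give $\mathbb P(h\notin\mathcal G)=O(Le^{-L^{1/8}/2})$.

For $h\in\mathcal G$, all conditional probabilities are at least $p_0=e^{-4H-2}/Q$. All cell probabilities are then at least $p_0^{r+1}$. Set $w_0=p_0^{r+1}/2$, and take $\varepsilon$ and $v$ from Lemma A.1.

**Step 2: weights.** Set aside $\lceil L^{3/4}\rceil$ examples of class 1. This does not change $\alpha_1$, and we keep the notation $n_1$ for the remaining size. Let $w$ be the cell frequencies of these examples, clipped to $[w_0,1]$.

Suppose $h\in\mathcal G$. By Hoeffding's inequality, $w$ is uniformly $L^{-1/16}$-close to $\omega(h+\theta_1)$, except with probability smaller than any power of $1/L$. On this event, (1) implies that $\tilde h+\theta_k$ is compatible with $w$ for every $k$ and every $\tilde h\in\mathcal G$.

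**Step 3: mixing.** Apply Proposition B.2(a) to each class. Given $h$ and $w$, and up to an error $O(L^{-1/2})$, we obtain independent variables
$$
Y_{k,a,t}\sim\mathcal N\Big(h_{a,t}+\theta_{k,a,t}-z_{k,a},\ \frac1{(1-\varepsilon)n_kw_{a,t}}\Big),
$$
where $z_{k,a}$ is the log-normalizer of row $a$ in class $k$.

In each cell, add to the vector $(Y_{k,a,t})_{k\le K}$ an independent $\mathcal N(0,\Gamma(w_{a,t}))$ vector. The covariance becomes
$$
\frac{D_m}{(1+\varepsilon)w_{a,t}}+v\mathbf 1\mathbf 1^\top .
$$
The result can therefore be represented as follows. Draw $\eta\sim\mathcal N(0,vI)$, independently of $h$ and $w$, and set $h'=h+\eta$. Then draw independent Gaussians with means $h'_{a,t}+\theta_{k,a,t}-z_{k,a}$ and variances $1/((1+\varepsilon)m_kw_{a,t})$.

**Step 4: back to sequences.** Apply Proposition B.2(b) to each class. The row constants $z_{k,a}$ do not affect the law of the sequences. So if $h'\in\mathcal G$, the output is within $O(L^{-1/2})$ of a real training set with centre $h'$.

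The laws of $h'$ and $h$ are Gaussians in dimension $O(L)$, with variances $\tau^2+v$ and $\tau^2$. By Pinsker's inequality,
$$
\|\mathrm{Law}(h')-\mathrm{Law}(h)\|_{\mathrm{TV}}=O(\sqrt L\,v/\tau^2)=O(L^{-1/4}).\tag{2}
$$
In particular, $\mathbb P(h'\notin\mathcal G)=O(L^{-1/4})$. Jointly with $h$, and hence with the test points, the output is thus within $O(L^{-1/4})$ of a real training set with centre $h'$.

**Step 5: the test points.** By (2), it remains to show the following for each $h'\in\mathcal G$: the conditional law of the test sequences given $h'$ is within $O(L^{-1/4})$ of that of $J$ real sequences with centre $h'$.

Given $h'$, the entries of $h$ are independent Gaussians with variance at most $v$. Their mean is
$$
h'-\frac{v}{\tau^2+v}(h'-h_0),
$$
which differs from $h'$ by at most $v/\tau^2$ in each entry.

Different sites involve disjoint entries of $h$. Given $h'$, the $J$ test sequences therefore form a Bayesian network over the alphabet $\{1,\dots,Q\}^J$. Its transition probabilities at a site are
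$$
\mathbb E\Big[\prod_{j=1}^Jp_{h+\theta_{y_j}}(t_j\mid a_j)\ \Big|\ h'\Big].
$$

The product depends on at most $JQ$ entries of $h$, and it has bounded first and second derivatives. By Taylor's formula, the expectation differs from the value of the product at $h'$ by $O(v/\tau^2)$. That value is at least $p_0^J$.

Each site thus contributes $O(v^2/\tau^4)$ to the Kullback–Leibler divergence. By the chain rule, the total is $O(Lv^2/\tau^4)=O(L^{-1/2})$. Pinsker's inequality concludes the proof. ∎

## C Details on the impossibility result

We exhibit random tasks for which a perfect resampler would beat the Bayes estimator. No test points are used.

**Lemma C.1.** *Let $\xi\sim\mathcal N(0,I_L/L)$ and $s_0>s_1>0$. Fix $\varrho$ with $s_1/(1+s_1)<\varrho<s_0/(1+s_0)$. For an estimator $\hat\xi$, define the event*
$$
\mathcal E=\{\|\xi-\hat\xi/(1+s_1)\|^2\le\varrho\}.
$$

*(a) If $\hat\xi=\xi+\mathcal N(0,(s_1+o(1))I/L)$, then $\mathbb P(\mathcal E)\to1$.*

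*(b) If $\hat\xi$ is any randomized function of $\xi+\mathcal N(0,(s_0+o(1))I/L)$, then $\mathbb P(\mathcal E)\to0$.*

*Proof.* In (a), the squared norm converges in probability to $s_1/(1+s_1)$.

In (b), the posterior of $\xi$ is Gaussian with covariance $(s_0/(1+s_0)+o(1))I/L$. Among balls of a given radius, a Gaussian measure gives the largest mass to the ball centred at its mean (Anderson, 1955). For squared radius $\varrho$, that mass tends to zero. ∎

In each case below, we choose tasks indexed by $\xi$ and a possibly randomized estimator $\hat\xi$ computed from a training set of sizes $m$. Up to $o(1)$ in total variation, (a) will apply under $\mathbb P_m$, and (b) under $R\,\mathbb P_n$. For each $\xi$,
$$
\|R\,\mathbb P_n-\mathbb P_m\|_{\mathrm{TV}}\ \ge\ \mathbb P_m(\mathcal E\mid\xi)-R\,\mathbb P_n(\mathcal E\mid\xi).
$$
Averaging over $\xi$ then gives $\mathrm{err}_y(R)\to1$.

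**Failure of (H), Gaussian model.** Let $c$ be a zero-sum vector with $\sum_kc_k^2/\beta_k<\sum_kc_k^2/\alpha_k$. Set
$$
u=\frac{D_nc}{c^\top D_nc},\qquad\text{so that } c^\top u=1 .
$$
Take $C=I$, $h_0=0$ and $\theta_k=u_k\xi$.

Let $\hat\xi=\sum_kc_k\bar x_k'$, where the $\bar x'_k$ are the class means of the training set of sizes $m$. The centre cancels because $c$ sums to zero. So under $\mathbb P_m$,
$$
\hat\xi=\xi+\mathcal N(0,c^\top D_mc\ I).
$$

Now consider the input, and suppose that $h$ is revealed. The likelihood of $\xi$ depends on the data only through $\sum_kn_ku_k(\bar x_k-h)$. This is proportional to
$$
\sum_kc_k\bar x_k=\xi+\mathcal N(0,c^\top D_nc\ I),
$$
whose noise is independent of $h$. The input, and hence the output of any resampler, is a randomized function of this statistic. Lemma C.1 applies with $s_1=\sum_kc_k^2/\beta_k$ and $s_0=\sum_kc_k^2/\alpha_k$.

**Failure of (H), categorical model.** Keep $c$ and $u$, and take $h_0=0$. For the cells of site $i$, use the weight $w_i=Q^{-|\mathrm{pa}(i)|-1}$. Choose one row $a(i)$ at each site, and set
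$$
\theta_{k,a(i),1}=-\theta_{k,a(i),2}=\frac{u_k\xi_i}{\sqrt{2w_i}},
$$
with all other entries zero.

We first check that these tasks are admissible. With probability tending to one, $\|\theta_k\|_\infty=O(L^{-2/5})$. A single sequence, averaged over $h$, follows the network whose rows are averaged over $h$. By symmetry of $h$, the entries of these rows are $1/Q+O(L^{-2/5})$. Conditioning successively on at most $r+1$ sites gives $\omega^k_{a,t}=w_i+O(L^{-2/5})$, so (1) holds.

Similarly, $\|h+\theta_k\|_\infty=o(1)$ with probability tending to one. In that case $h+\theta_k$ is compatible with $w$ for any fixed $\varepsilon$.

Apply Proposition B.2(a) to the training set of sizes $m$, and put
$$
\hat\xi_i=\sqrt{w_i/2}\ \sum_kc_k\big(Y_{k,a(i),1}-Y_{k,a(i),2}\big).
$$
The row normalizers cancel in the differences, and the centre cancels in the sum. Under $\mathbb P_m$, the estimator $\hat\xi$ is therefore within $o(1)$ of $\xi+\mathcal N(0,c^\top D_mc\ I/(1-\varepsilon))$.

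By Proposition B.2(b), the input is within $o(1)$ of a randomized function of independent Gaussians with means $h+\theta_k$ and variances $1/((1+\varepsilon)n_kw_i)$. Given $h$, these have a sufficient statistic for $\xi$ of the form $\xi+\mathcal N(0,\sigma^2I)$, where
$$
\sigma^{-2}=(1+\varepsilon)\sum_kn_ku_k^2=\frac{1+\varepsilon}{c^\top D_nc}.
$$
For small $\varepsilon$, Lemma C.1 applies with
$$
s_1=\frac1{1-\varepsilon}\sum_k\frac{c_k^2}{\beta_k}\ <\ s_0=\frac1{1+\varepsilon}\sum_k\frac{c_k^2}{\alpha_k}.
$$

**Failure of (A), unknown covariance.** Take $h_0=0$, $\theta_k=0$ and $C=\mathrm{diag}(e^{\xi_i})$. The columns $X_i$ of the input are independent, with laws $\mathcal N(0,e^{\xi_i}(I+\tau^2\mathbf 1\mathbf 1^\top))$. The statistics
$$
q_i=X_i^\top(I+\tau^2\mathbf 1\mathbf 1^\top)^{-1}X_i
$$
are sufficient for $\xi$, and $\log(q_i/|n|)$ has the law of $\xi_i-\Lambda_{|n|/2}$.

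By Lemma B.1(b), the input is within $O(L^{-1/2})$ of a randomized function of $\xi+\mathcal N(0,2(1-\rho)I/|n|)$. By Lemma B.1(a), the same statistics computed on a real training set of sizes $m$ give an estimator within $O(L^{-1/2})$ of $\xi+\mathcal N(0,2(1+\rho)I/|m|)$.

If $\sum_k\beta_k>\sum_k\alpha_k$ and $\rho$ is small, Lemma C.1 applies with
$$
s_1=\frac{2(1+\rho)}{\sum_k\beta_k}\ <\ s_0=\frac{2(1-\rho)}{\sum_k\alpha_k}.
$$
This completes the proof of Theorem 2.1(ii). ∎
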